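# Two-Topic LDA Training with Hidden Iterations: Nearly Linear Worst-Case Privacy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collapsed Gibbs Sampling (CGS) is a standard training algorithm for Latent Dirichlet Allocation (LDA), and its randomness alone gives some differential privacy. The known guarantee grows linearly with the number $T$ of sweeps, but it is proved against an adversary who watches every sweep. Hiding the intermediate sweeps might be expected to remove this growth, because the privacy loss of an exact posterior sample is only logarithmic in the word frequency. We show that it does not. For two topics, any fixed priors, uniform initialization and every large $T$, we construct neighboring corpora of size $e^{O(T)}$ on which a posterior sample has loss $O(\log T)$, while the final topic-word counts have $(\epsilon,\delta)$ loss $\Omega(T/\log^4T)$ for every fixed $\delta<1/2$. This remains true after adding Laplace noise of scale up to $T^{50}$. Conversely, for fixed priors and any number of topics, the final topic assignments have loss $O(T+\log m+\log(1/\delta))$ when the two words involved occur at most $m$ times. On the constructed corpora, the two bounds differ by a factor $O(\log^4T)$.

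## I. Introduction

Latent Dirichlet Allocation [2] is widely used to summarize text that may be sensitive, and it is often trained by Collapsed Gibbs Sampling [3]. Zhao et al. [1] studied how much differential privacy (DP) this sampler has by itself. They bound the loss of one sweep and add the bounds over sweeps. For fixed priors, the result is of order $Tm$, where $m$ is the frequency of the replaced word and its replacement.

That analysis assumes an adversary who sees every sampled topic. A centralized service normally publishes only the final model, and there is good reason to expect a much better guarantee in this case. The initial state is independent of the words, and a sample from the limiting distribution has loss $O(\log m)$. For noisy gradient methods on convex problems, the loss of the last iterate does stop growing with the number of steps [13].

We determine, up to logarithmic factors, how far the dependence on $T$ can be improved by hiding the intermediate sweeps. Our contributions are as follows.

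1. For two topics and any fixed priors, we construct neighboring corpora of size $e^{O(T)}$, with $m=T^{103}$, whose final counts have loss $\Omega(T/\log^4T)$. A posterior sample on the same pair has loss $O(\log T)$. The sampler is unmodified, and only the corpus is designed.
2. The attack reads the counts of three words, none of which is the replaced word, and tolerates polynomially large errors. Hence adding Laplace noise of a fixed scale to the final counts gives no guarantee that is independent of $T$.
3. For any number of topics, we prove an upper bound $O(T+\log m+\log(1/\delta))$ for the final state. The frequency enters only through an additive logarithm.

Section II discusses earlier work and Section III fixes notation. Section IV states the results. Section V builds the corpus, Section VI analyzes the attack, and Section VII concludes.

## II. Related Work

### A. LDA Training with Differential Privacy

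Private LDA has been obtained by perturbing variational statistics [5], spectral moments [6], or the counts in the last Gibbs iteration [4]. Zhao et al. [1] observe that noise in a single iteration fails against an adversary who sees the others. Their algorithm HDP-LDA therefore perturbs and clips counts in every sweep. Our lower bound shows that perturbing only the output also fails against an adversary who sees only the output. Empirical membership attacks on topic models are studied in [7].

### B. Intrinsic Privacy of Posterior Sampling

A posterior sample is private when one record has bounded influence on the likelihood [8], [9]. Foulds et al. [10] treat each Gibbs update as an exponential mechanism and compose the updates. Bertazzi et al. [11] transfer posterior guarantees to Markov chains that converge uniformly over datasets. They also give time-uniform bounds for a class of Langevin algorithms. None of these results gives a lower bound for the final state of CGS.

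### C. Privacy with Hidden Iterations

Hiding iterates amplifies privacy for convex problems [12], [13]. Two negative results are closest to ours.

Heller and Fetaya [14] show that stochastic gradient Langevin dynamics can have unbounded loss before convergence while its posterior is private. They choose a regression domain and a step size for this purpose. Annamalai [15] designs a loss function that makes the last iterate of DP-SGD encode the information in all iterates. We borrow from [15] the idea of accumulating evidence in the final state.

In CGS there is no loss function or step size to choose, and every update preserves the posterior exactly. The recording mechanism must be built from words and documents, and it must start from a uniformly random state. To our knowledge, no lower bound growing with $T$ was known for the final state of this sampler.

## III. Preliminaries

### A. Collapsed Gibbs Sampling

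A corpus is a sequence of documents. A document is a sequence of *tokens*, and each token carries one of $V$ words. There are $K$ topics and priors $\alpha,\beta>0$. Let $n_k^t$, $n_d^k$ and $n_k$ count the tokens in topic $k$ that have word $t$, that lie in document $d$, and in total.

CGS starts with independent uniform topics. A sweep visits the documents in order, and the tokens of each document in order. A token of word $t$ in document $d$ receives topic $k$ with probability

$$p_k\propto\frac{(n_k^t+\beta)(n_d^k+\alpha)}{n_k+V\beta},\tag{1}$$

where the counts exclude that token. The assignment $\mathbf z^{(T)}$ after $T$ sweeps converges in law to the posterior

$$\pi_D(\mathbf z)\propto\prod_k\frac{\prod_t\Gamma(n_k^t+\beta)}{\Gamma(n_k+V\beta)}\prod_{d,k}\Gamma(n_d^k+\alpha).\tag{2}$$

### B. Differential Privacy

Two laws $P,P'$ are $(\epsilon,\delta)$-*indistinguishable* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$. An algorithm is $(\epsilon,\delta)$-DP if its outputs on all neighboring inputs are $(\epsilon,\delta)$-indistinguishable [16].

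Throughout, $c,C>0$ and all implied constants depend only on $\alpha,\beta$, unless stated otherwise. They may change from line to line. Logarithms are natural.

## IV. Privacy Loss of the Final Model

### A. Model Assumptions

*1) Neighboring datasets.* As in [1], $D'$ is obtained from $D$ by changing the word of one token $x$ from $t$ to $t'$. The pair has *frequency at most $m$* if each of $t,t'$ is carried by at most $m$ other tokens.

*2) Adversary model.* The adversary sees nothing until training ends. Exact counts of $t$ and $t'$ would reveal the replacement trivially. We therefore let the *release* of an assignment $\mathbf z$ consist of $\mathbf z$ and the counts $n_k^t$, each with independent $\mathrm{Lap}(2/\epsilon_L)$ noise. Our upper bounds cover the whole release. Our lower bound uses only six noisy counts.

### B. Main Results

The first bound is the usual posterior sampling argument [8], [9].

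**Proposition 1.** *On a pair of frequency at most $m$, the releases of exact posterior samples are $(2\log(1+m/\beta)+\epsilon_L,\,0)$-indistinguishable.*

**Theorem 1.** *For all $K$, $T\ge1$ and $\delta\in(0,1)$, the releases of $\mathbf z^{(T)}$ on a pair of frequency at most $m$ are $(\epsilon,\delta)$-indistinguishable with*

$$\epsilon=C\big(T+\log(1/\delta)\big)+2\log(1+m/\beta)+\epsilon_L .$$

Both proofs are in Appendix A. The next theorem is the main result.

**Theorem 2.** *Let $K=2$ and fix $\alpha,\beta>0$. For every sufficiently large $T$ there are neighboring corpora $D,D'$, with at most $e^{CT}$ tokens and frequency at most $T^{103}$, and a test with the following properties. The test reads the six final counts of three words other than $t,t'$.*

- *On $D$, with probability at least $1/2-1/T$, it accepts every vector within sup-distance $T^{60}$ of the true counts.*
- *On $D'$, with probability at least $1-\exp(-cT/\log^4T)$, it rejects every such vector.*

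**Corollary 1.** *Let $K=2$, and fix $\alpha,\beta,\epsilon_L>0$ and $\delta\in(0,1/2)$. Let $T$ be large and $T^{103}\le m\le e^T$. The least $\epsilon$ for which the releases of $\mathbf z^{(T)}$ are $(\epsilon,\delta)$-indistinguishable on all pairs of frequency at most $m$ satisfies*

$$cT/\log^4T\le\epsilon\le CT,$$

*where $c,C$ may also depend on $\delta,\epsilon_L$. The lower bound holds for the noisy counts alone, with any Laplace scale up to $T^{50}$. It also holds for $\mathbf z^{(T)}$ alone.*

*Proof.* The upper bound is Theorem 1. The six noise values are all below $T^{60}$ except with probability $6e^{-T^{10}}$, so Theorem 2 gives the lower bound. The three words occupy the same positions in $D$ and $D'$, so their counts are also functions of $\mathbf z^{(T)}$. ∎

On the pair in Theorem 2, the loss of the release is thus at most $\epsilon_L$ at initialization, nearly linear in $T$ at sweep $T$, and $O(\log T)$ in the limit.

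### C. Limitations of the Results

The lower bound is proved only for two topics, and its corpora are exponentially large. It rules out better worst-case guarantees, but it does not assert that natural corpora leak at this rate. It concerns CGS with output noise and does not cover HDP-LDA. The exponents have not been optimized.

## V. A Corpus That Records the Replaced Word

### A. Basic Idea

The token $x$ lies in a long document, the *hub*, whose other tokens are nearly all in one topic. In $D$ the token $x$ is held in the other topic. It then raises the rate at which new minority tokens appear by a factor $(\alpha+1)/\alpha$.

A single observation of this effect is weak. We make the hub amplify its minority, report it to a *counter* word, and return to rest, about $T/\log^2T$ times. The cycles are driven by *pulse words*, which are built from *timers*. A timer is a document of one repeated word. Its initial balance is unstable, and its length determines when the balance breaks.

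### B. Conventions and Linear Response

From now on $K=2$ and $T$ is large. We call the topics $\pm1$ and refer to them as *spins*. An event is *very likely* if it has probability at least $1-e^{-cT}$. Any polynomial number of very likely events are very likely to hold together.

The *odds* of a document are $(n_-+\alpha)/(n_++\alpha)$, with the token being updated excluded. The odds of a word are defined in the same way with $\beta$. We omit the denominator of (1) for now, and Lemma 4 will restore it. A token's odds of $-$ against $+$ are then the product of the odds of its document and of its word.

Fix any $n$ tokens and put $N=n-1$. Write $\sigma_{1-n},\dots,\sigma_0$ for their initial spins and $\sigma_1,\sigma_2,\dots$ for the results of their successive updates. Update $i$ belongs to sweep $s(i)=\lceil i/n\rceil$. Just before it, the other $N$ tokens carry the spins in the *window* $i-N,\dots,i-1$, whose average is

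$$u_i=\frac1N\sum_{\ell=1}^N\sigma_{i-\ell}.$$

Let $\mu_i$ be the conditional mean of $\sigma_i$ given the past, with $\mu_i=0$ for $i\le0$. Put $\zeta_i=\sigma_i-\mu_i$. For deterministic weights $a_i$, the Azuma–Hoeffding inequality gives

$$\Big|\sum_i a_i\zeta_i\Big|\le T\|a\|_2\tag{3}$$

except with probability $2e^{-T^2/2}$. We use (3) for $e^{O(T)}$ weight vectors, so all these instances hold together except with probability $e^{-cT^2}$.

**Lemma 1.** *Let $N$ be large and $g\in[1/2,2]$. Let $r>0$ solve $(g/N)\sum_{\ell=1}^Nr^{-\ell}=1$. Put $\xi_j=\sigma_j-gu_j$ for $j\ge1$ and $\xi_j=\sigma_j$ for $j\le0$. Then $u_i=\sum_{j<i}F_{ij}\xi_j$, with deterministic coefficients that satisfy*

$$0\le F_{ij}\le Cr^{i-j}/N,\qquad F_{ij}\ge cr^{i-j}/N\quad(1\le j<i),$$

$$|r^{-i}F_{ij}-r^{-i'}F_{i'j}|\le Cr^{-j}e^{-c(i-j)/N}/N\quad(1\le i\le i').$$

*Proof.* See Appendix B.

### C. Timers

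Let $\kappa\approx1.594$ be the positive root of $2(1-e^{-\kappa})=\kappa$, and put $Q=e^{T/100}$.

A *timer* with integer due date $\tau\in[T/10,T]$ has $n=\lceil e^{2\kappa\tau}\rceil$ *core* tokens, which share a fresh document and a fresh word. At most $Q$ *external* tokens may use its document or its word. The other word or document of each external token must contain at most $Q$ tokens.

The timer is *quiet* when the average core spin is at most $T^{-3}$ in absolute value. It is *locked to* $\chi$ when $\chi$ times this average is at least $1-n^{-1/3}$. Put $d_0=\lceil3\log T\rceil$.

**Lemma 2.** *There are constants $c_0,C_0>0$ for which the following hold, whatever the rest of the corpus does.*

*(a) Very likely, the timer is quiet through sweep $\tau-d_0$.*

*(b) For each integer $d\in[d_0,c_0T]$ there is a symmetric random sign $\chi\in\{0,\pm1\}$ with $\Pr(\chi=0)\le Ce^{-d}$. It is a function of the initial core spins and of the random numbers used for core updates. Very likely, if $\chi\ne0$, then from sweep $\tau+C_0d$ onward the timer is locked to $\chi$ and every external update yields $\chi$.*

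*Proof.* See Appendix C.

In case (b) we say that the external tokens are *pinned*. Signs of distinct timers are independent. An *early* timer has $\tau=\lceil T/10\rceil$ and $d=\lfloor c_0T\rfloor$. We take $c_0$ small enough that its external tokens are very likely pinned before sweep $T/5$.

### D. Pulse Words

Put $a=T^7\lceil e^{T/200}\rceil$. A *pulse word* with date $\tau$ has tokens in the documents of $2T+1$ private timers:

- $Ta$ tokens lie in one *starter*, with due date $\tau$.
- $a$ tokens lie in each of $T$ *stoppers*, with due date $\tau+d_1$. Here $d_1=O(\log T)$ is fixed in Appendix D.
- $a/T^7$ tokens lie in each of $T$ early timers, called *floors*.

Consider this system in isolation, and let $\rho(s)$ be the odds of the word after sweep $s$.

**Lemma 3.** *There is an integer $L_0=\Theta(\log T)$ such that the following hold for $T/2\le\tau\le T-L_0$.*

*(a) Very likely, each topic always holds at least $a/T^7$ tokens of the word. In particular, $\rho(s)\le3T^8$.*

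*(b) Very likely, $\rho(s)\le3T$ whenever $|s-\tau|>L_0$.*

*(c) For some fixed $s$ with $|s-\tau|\le L_0$, we have $\Pr(\rho(s)\ge T^7/4)\ge1/3$.*

*Proof.* See Appendix D.

### E. The Complete Corpus

Set

$$H=T^{100},\qquad A=T^{70},\qquad M=\Big\lceil\frac{HT}{100\log T}\Big\rceil,\qquad\omega=\frac{2H+2\beta}{M-1+2H+2\beta}.$$

Then $\omega=(200+o(1))(\log T)/T$. Let $L=C_1L_0$, for a large integer constant $C_1$ fixed in Appendix G, and let $R=\lfloor1/(\omega L)\rfloor=\Theta(T/\log^2T)$.

The last $RL$ sweeps are *active*. We divide them into $R$ *slots* of $L$ sweeps. The last $2L_0+1$ sweeps of slot $j$ form its *pulse period*, whose middle sweep is $\tau_j$. The other active sweeps are *idle*.

The corpus depends on numbers $q_1,\dots,q_R\in[0,T^{-5}]$, chosen in Lemma 6. It has five parts.

1. **References.** These are two early timers, $G_1$ and $G_2$.
2. **Hub.** This document has $H$ tokens, the first of which is $x$. The words of the others are drawn independently. With probability $1/T$ the word is the counter $I$, and the token is called a *tap*. With probability $q_j$ it is a fresh pulse word with date $\tau_j$, which comes with its own timers. Otherwise it is the word of $G_1$.
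3. **Counter.** Besides the taps, the word $I$ has $H-\#\text{taps}$ tokens in the document of $G_1$, $H$ tokens in the document of $G_2$, and $M$ one-token documents.
4. **Replaced word.** The word $t$ has $T^{103}$ tokens in the document of $G_2$. The word $t'$ has no token other than $x$ in $D'$.
5. **Stop word.** Suppose parts 1–4 have $N_0$ tokens. One further word fills $M_0=\lceil(N_0+V)^4e^{4T}\rceil$ one-token documents.

The scan order is as follows: timer documents, the hub, the one-token documents of $I$, and those of the stop word. The corpus has $e^{O(T)}$ tokens and polynomially many timers.

Probabilities below include the random choice of the hub, which we fix at the end. Very likely, the hub has at most $2H/T$ taps and at most $2H/T^4$ pulse tokens.

## VI. Analysis of the Attack

### A. Removing Weak Interactions

The *ideal chain* runs on parts 1–4 with two changes to (1). The denominator is omitted, and the hub token of each pulse word is left out of that word's counts. The hub token is still updated from the odds of its word and is still counted in the hub. In this chain, each pulse word evolves with its timers as an independent copy of the system in Lemma 3.

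**Lemma 4.** *For each hub, on $D$ and on $D'$, the trajectories of parts 1–4 under CGS and under the ideal chain are within total variation distance $e^{-cT}$.*

*Proof.* See Appendix E.

We now work with the ideal chain. Let $\mathcal E$ be the event that $G_1$ has sign $+$ and $G_2$ has sign $-$. For every hub, $|\Pr(\mathcal E)-1/4|\le e^{-cT}$.

Index the updates of the hub by $i$. Call a hub token *free* if it is a tap, a pulse token, or $x$ in $D'$. For a free token, let $\rho_i$ be the odds of its word, and let $Z_i$ indicate that the update yields $-$. For all other tokens put $\rho_i=Z_i=0$. Define

$$\nu_i=\sum_{\ell=1}^{H-1}Z_{i-\ell},\qquad p_i=\Pr(Z_i=1\mid\text{past}).$$

Let $b=1$ on $D$ and $b=0$ on $D'$. Let $b_i=1$ if the corpus is $D$ and $x$ is currently negative, and $b_i=0$ otherwise. On $\mathcal E$, once the tokens of $G_1$'s word are pinned,

$$p_i=\frac{\rho_i(\alpha+b_i+\nu_i)}{\rho_i(\alpha+b_i+\nu_i)+\alpha+H-1-b_i-\nu_i}\le\Big(1+\frac CT\Big)\frac{\rho_i(\alpha+b+\nu_i)}H,\tag{4}$$

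because $\nu_i=O(H/T)$. If $b_i=b$, $\rho_i\le T^9$ and $\nu_i\le T^{81}$, the reverse inequality holds with $1-C/T$ in place of $1+C/T$.

### B. What the Counter Records

Let $Y_s$ be the number of negative taps after sweep $s$.

**Lemma 5.** *There are weights $w_s\in[c,C]$ for the active sweeps, independent of the hub and of the $q_j$, such that the following very likely hold whenever $\mathcal E$ occurs.*

*(a) The odds of $I$ are $1+O(1/T)$ at every tap update in an active sweep.*

*(b) At most $3T^{51}$ hub tokens are negative when the active sweeps begin.*

*(c) The final counts satisfy $n_-^I-n_+^I=2S+O(T^{53})$, where $S=\sum_{s\text{ active}}w_sY_s$.*

*Proof.* See Appendix F.

### C. Calibrating the Pulses

Let $\psi_j(s)=\mathbb E\min\{\rho(s),T^9\}$ for a pulse word with date $\tau_j$. By Lemma 3, $\psi_j\le4T$ outside pulse period $j$, and $\psi_j\ge T^7/12$ at some sweep inside it. Define

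$$\gamma_s=1/T+q_j\psi_j(s)\quad\text{in pulse period }j,\qquad\gamma_s=1/T\quad\text{in idle sweeps}.$$

Let $\mathcal J$ be the set of hub updates in active sweeps. For $\lambda>0$, put $y_i(\lambda)=0$ for $i\notin\mathcal J$, and define backward in time

$$h_i(\lambda)=\frac\lambda H\sum_{\ell=1}^{H-1}y_{i+\ell}(\lambda),\qquad y_i(\lambda)=\frac{w_{s(i)}}T+\gamma_{s(i)}h_i(\lambda)\quad(i\in\mathcal J).\tag{5}$$

Put $\Lambda(\lambda)=(\lambda/H)\sum_{i\in\mathcal J}y_i(\lambda)$ and $\Delta=1/(20(\alpha+1))$. In the branching approximation to (4), $h_i(1)$ is the expected contribution to $S$ of the descendants of a negative token created at update $i$. The parameter $\lambda$ absorbs the errors of that approximation.

**Lemma 6.** *One can choose $q_1,\dots,q_R$ and $\eta=\Theta(1/\log^2T)$ so that $\gamma_s\le C\log T$ and, for $\lambda=e^{\pm\eta}$:*

*(a) $|\Lambda(\lambda)-RA|\le\Delta RA$;*

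*(b) $h_i(\lambda)\le3A$ for $i\in\mathcal J$, and $h_i(\lambda)\le1$ for $i$ preceding $\mathcal J$.*

*Proof.* See Appendix G.

### D. Separating the Two Corpora

**Lemma 7.** *On $D'$,*

$$\Pr\big(\mathcal E,\ S>(\alpha+\tfrac15)RA\big)\le\exp(-cT/\log^4T).$$

*On $D$,*

$$\Pr\big(\mathcal E,\ S<(\alpha+\tfrac45)RA\big)=O(T^{-2}).$$

*Proof.* All pathwise estimates below are made on $\mathcal E$ and on the very likely events established so far. For $i\in\mathcal J$ put

$$\varphi_i^+=w_{s(i)}\mathbf 1_{\{i\text{ is a tap}\}}+T^{-8}+h_i(e^\eta),\qquad\varphi_i^-=w_{s(i)}\mathbf 1_{\{i\text{ is a tap}\}}+h_i(e^{-\eta}).$$

These weights are at most $4A$, and they are deterministic once the hub is fixed.

*Step 1: window sums.* We claim that, very likely, every interval $J\subseteq\mathcal J$ of length at most $H$ satisfies

$$\frac1H\sum_J\rho_i\varphi_i^+\le\frac{e^{\eta/4}}H\sum_Jy_i(e^\eta)+T^{-12},\qquad\frac1H\sum_J\rho_i\varphi_i^-\ge\frac{e^{-\eta/4}}H\sum_Jy_i(e^{-\eta})-T^{-12}.\tag{6}$$

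Replace $\rho_i$ by $1$ for taps and by $\min\{\rho_i,T^9\}$ for pulse tokens. By Lemmas 3(a) and 5(a), this changes each term by a factor $1+O(1/T)$. The position of $x$ contributes $O(T^{-29})$ to either side and can be discarded.

The remaining terms belong to distinct hub positions, so they are independent. After division by $H$, they lie in $[0,4T^{-21}]$. The mean of the modified $\rho_i$ in sweep $s$ is

$$1/T+\sum_jq_j\psi_j(s)=(1+O(T^{-2}))\gamma_s.$$

Also $\gamma_sT^{-8}\le y_i/T$, since $y_i\ge c/T$. Hence the modified $\rho_i\varphi_i^\pm$ has mean $(1+O(1/T))\,y_i(e^{\pm\eta})$.

By Bernstein's inequality, the normalized sum deviates from its mean by more than $\eta/10$ times that mean plus $T^{-13}$ with probability at most $2\exp(-c\eta T^8)$. A union bound over $J$ proves (6).

*Step 2: upper tail.* Put $\theta=\eta/(16A)$, so that $\theta\varphi_i^\pm\le\eta/4$. For each hub, the variable

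$$U^+=\sum_{i\in\mathcal J}\big[\theta\varphi_i^+Z_i-p_i(e^{\theta\varphi_i^+}-1)\big]$$

satisfies $\mathbb Ee^{U^+}\le1$. By (4) and the inequality $e^v-1\le ve^v$,

$$\sum_{\mathcal J}p_i(e^{\theta\varphi_i^+}-1)\le\frac{\theta e^{\eta/2}}H\sum_{i\in\mathcal J}\rho_i\varphi_i^+\Big(\alpha+b+\sum_{\ell=1}^{H-1}Z_{i-\ell}\Big).$$

Exchange the two sums and apply (6) and (5). The right side is at most

$$\theta\Big[(\alpha+b)\big(\Lambda(e^\eta)+1\big)+\sum_jZ_j\big(h_j(e^\eta)+2T^{-12}\big)\Big],$$

where $j$ ranges over $\mathcal J$ and the preceding sweep. That sweep contributes at most $T^{52}$ inside the bracket, by Lemmas 5(b) and 6(b). For $j\in\mathcal J$, the terms $h_jZ_j$ cancel in $U^+$. Therefore

$$U^+\ge\theta\Big[S+\tfrac12T^{-8}\sum_{\mathcal J}Z_i-(\alpha+b)\big(\Lambda(e^\eta)+1\big)-T^{52}\Big].$$

Markov's inequality gives $U^+\le\theta\Delta RA$ except with probability $e^{-\theta\Delta RA}\le\exp(-cT/\log^4T)$. With Lemma 6(a), we obtain

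$$S+\tfrac12T^{-8}\sum_{\mathcal J}Z_i\le(\alpha+b+\tfrac15)RA.\tag{7}$$

Taking $b=0$ proves the first assertion.

*Step 3: lower tail.* Now let the corpus be $D$. Once the other tokens of $t$ are pinned, the odds of $x$ are at least $cT^{103}/H=cT^3$. Thus $x$ is negative throughout the active sweeps, except with probability $O(T^{-2})$.

By (7), $\sum_{\mathcal J}Z_i\le T^{80}$, and hence $\nu_i\le T^{81}$ on $\mathcal J$. The reverse form of (4) therefore applies. The variable

$$U^-=\sum_{i\in\mathcal J}\big[-\theta\varphi_i^-Z_i+p_i(1-e^{-\theta\varphi_i^-})\big]$$

also satisfies $\mathbb Ee^{U^-}\le1$. Use $1-e^{-v}\ge ve^{-v}$, exchange sums as before, and apply the second half of (6). This gives

$$U^-\ge\theta\Big[-S+(\alpha+1)\big(\Lambda(e^{-\eta})-1\big)-T^{-12}\sum_{\mathcal J}Z_i\Big].$$

The last term in the bracket has size at most $T^{68}=o(RA)$. Again $U^-\le\theta\Delta RA$ except with probability $e^{-\theta\Delta RA}$. Lemma 6(a) now yields $S\ge(\alpha+\frac45)RA$. ∎

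### E. Proof of Theorem 2

The test reads the counts of $I$ and of the words of $G_1$ and $G_2$. It accepts if, under one of the two ways of naming the topics $\pm$, all of the following hold:

- the word of $G_1$ has a positive majority;
- the word of $G_2$ has a negative majority;
- $n_-^I-n_+^I>(2\alpha+1)RA$.

Very likely both references are locked. Their majorities are then exponentially large and equal their signs, so errors of size $T^{60}$ cannot change them. The test rejects if the two signs agree.

On $\mathcal E$, Lemmas 5(c) and 7 place $n_-^I-n_+^I$ below $(2\alpha+\frac12)RA$ on $D'$ and above $(2\alpha+\frac32)RA$ on $D$, apart from the stated failure probabilities. The margin $RA/2$ exceeds $2T^{60}$. The case of signs $(-,+)$ follows by exchanging the topics.

The failure probabilities, averaged over hubs, are $\exp(-cT/\log^4T)$ on $D'$ and $O(T^{-2})$ on $D$. By Markov's inequality, some hub has failure probabilities at most $\exp(-cT/(2\log^4T))$ and $1/(2T)$, respectively. Fix this hub. The signs of the references differ with probability at least $1/2-e^{-cT}$. Lemma 4 transfers both conclusions to CGS. ∎

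## VII. Conclusion

In the worst case, hiding the intermediate sweeps of two-topic CGS improves the linear dependence of the privacy loss on $T$ by at most a factor $O(\log^4T)$. This holds even on pairs whose posterior sample has logarithmic loss. A guarantee for unmodified CGS that is uniform in $T$ therefore needs assumptions on the corpus or on convergence. It remains open whether corpora of polynomial size can leak polynomially in $T$, whether the logarithmic gap can be closed, and how to extend the construction to more topics.

## References

[1] F. Zhao, X. Ren, S. Yang, Q. Han, P. Zhao, and X. Yang, "Latent Dirichlet allocation model training with differential privacy," arXiv:2010.04391, 2020.

[2] D. Blei, A. Ng, and M. Jordan, "Latent Dirichlet allocation," *JMLR*, 2003.

[3] T. Griffiths and M. Steyvers, "Finding scientific topics," *PNAS*, 2004.

[4] T. Zhu, G. Li, W. Zhou, P. Xiong, and C. Yuan, "Privacy-preserving topic model for tagging recommender systems," *Knowl. Inf. Syst.*, 2016.

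[5] M. Park, J. Foulds, K. Chaudhuri, and M. Welling, "Variational Bayes in private settings (VIPS)," arXiv:1611.00340.

[6] C. DeCarolis, M. Ram, S. Esmaeili, Y.-X. Wang, and F. Huang, "An end-to-end differentially private latent Dirichlet allocation using a spectral algorithm," arXiv:1805.10341.

[7] N. Manzonelli, W. Zhang, and S. Vadhan, "Membership inference attacks and privacy in topic modeling," arXiv:2403.04451.

[8] C. Dimitrakakis, B. Nelson, A. Mitrokotsa, and B. Rubinstein, "Robust and private Bayesian inference," *ALT*, 2014.

[9] Y.-X. Wang, S. Fienberg, and A. Smola, "Privacy for free: Posterior sampling and stochastic gradient Monte Carlo," *ICML*, 2015.

[10] J. Foulds, J. Geumlek, M. Welling, and K. Chaudhuri, "On the theory and practice of privacy-preserving Bayesian data analysis," *UAI*, 2016.

[11] A. Bertazzi, T. Johnston, G. Roberts, and A. Durmus, "Differential privacy guarantees of Markov chain Monte Carlo algorithms," *ICML*, 2025.

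[12] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," *FOCS*, 2018.

[13] J. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," *NeurIPS*, 2022.

[14] G. Heller and E. Fetaya, "Can stochastic gradient Langevin dynamics provide differential privacy for deep learning?" arXiv:2110.05057.

[15] M. S. M. S. Annamalai, "It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss," *AISec*, 2024.

[16] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[17] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, 1945.

## Appendix A: Proofs of Proposition 1 and Theorem 1

For a fixed $\mathbf z$, the count tables of $D$ and $D'$ differ by one in two entries. The noisy counts therefore add $\epsilon_L$, and it suffices to treat $\mathbf z$.

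The replacement multiplies the weight in (2) by $(n_k^{t'}+\beta)/(n_k^t+\beta)$, where $k$ is the topic of $x$ and the counts exclude $x$. This ratio and its inverse are at most $1+m/\beta$. Normalizing proves Proposition 1. The same calculation bounds the loss of one update of $x$ by $2\log(1+m/\beta)$.

For Theorem 1, give $x$ two topic variables $k,k'$, initially equal. At each turn of $x$ except the last, draw them independently, $k$ by the rule for $D$ and $k'$ by the rule for $D'$. Define two laws for the resulting trajectory.

- Under $P$, the other tokens follow the rule for $D$, with $x$ in topic $k$.
- Under $P'$, they follow the rule for $D'$, with $x$ in topic $k'$.

At the last turn of $x$, draw one topic by the rule of the respective corpus and assign it to both variables. The final states then have the two laws of $\mathbf z^{(T)}$. The earlier turns of $x$ have the same kernel under $P$ and $P'$. So the log-likelihood ratio is at most $2\log(1+m/\beta)+\mathcal L$, where $\mathcal L$ comes from the other tokens.

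Consider an update of another token, with word $v$ and document $d$. Take counts that exclude both it and $x$. Under $P$, the presence of $x$ multiplies the weight of topic $k$ by

$$f=\Big(1+\frac{\mathbf 1_{\{v=t\}}}{n_k^v+\beta}\Big)\Big(1+\frac{\mathbf 1_{\{x\in d\}}}{n_d^k+\alpha}\Big)\Big(1+\frac1{n_k+V\beta}\Big)^{-1}.$$

Under $P'$ it multiplies the weight of $k'$ by the analogous factor $f'$. Both factors lie in $[c,C]$. For an outcome $l$, put

$$B(l)=(f-1)^2\mathbf 1_{\{l=k\}}+(f'-1)^2\mathbf 1_{\{l=k'\}}.$$

Let $p,p'$ be the two update laws. Then $p/p'=r/\mathbb E_{p'}r$, where $r(l)=f^{\mathbf 1_{\{l=k\}}}/f'^{\mathbf 1_{\{l=k'\}}}$ satisfies $(r-1)^2\le CB$. Hence $\chi^2(p\|p')\le C\,\mathbb E_pB$. For $0<\lambda\le1$, Jensen's inequality gives

$$\mathbb E_p(p/p')^\lambda\le1+C\lambda\,\mathbb E_pB.$$

Since $B\le C$ and $p/p'\ge c$, we also have $\mathbb E_p[(p/p')^\lambda(1-e^{-B})]\ge c\,\mathbb E_pB$. For a small constant $\lambda$, it follows that $\mathbb E_p[(p/p')^\lambda e^{-B}]\le1$. Multiplying over updates gives $\mathbb E_P\exp(\lambda\mathcal L-\sum B)\le1$.

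The turns of $x$ divide the run into $T+1$ stretches. Within a stretch, $k$ and $k'$ are fixed and each token is updated at most once. The $j$-th token of word $t$ to receive topic $k$ in the stretch sees $n_k^t\ge j-1$. The same holds for the document count, for the total count, and for $k'$. Each stretch thus contributes at most $C\sum_{j\ge0}(j+\min\{\alpha,\beta\})^{-2}\le C$ to $\sum B$.

Markov's inequality now gives $P\big(\lambda\mathcal L>C(T+1)+\log(1/\delta)\big)\le\delta$. Exchanging $D$ and $D'$ completes the proof. ∎

## Appendix B: Proof of Lemma 1

The equation for $r$ implies $r^N=\Theta(1)$. The coefficients vanish for $i\le\max\{j,0\}$. Otherwise they satisfy

$$F_{ij}=\frac{\mathbf 1_{\{i-j\le N\}}}N+\frac gN\sum_{\ell=1}^NF_{i-\ell,j}.$$

For $1\le i-j\le N$ this gives $F_{ij}\le e^g/N$, and $F_{ij}\ge1/N$ if $j\ge1$. For $i-j>N$, the number $r^{-i}F_{ij}$ is a convex combination of the preceding $N$ such numbers, with weights $gr^{-\ell}/N\ge c/N$. This proves the first two bounds.

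The third is Doeblin's argument. Suppose $N$ consecutive values lie in $[p,q]$, and the latest $\lceil N/2\rceil$ of them have mean $y$. Each of the next $\lfloor N/2\rfloor$ values gives weight at least $c/N$ to all of these. It therefore lies in $[p+c'(y-p),\,q-c'(q-y)]$ for a constant $c'>0$. Repeating the argument with these new values confines a full window to an interval of length $(1-c'')(q-p)$. The range thus contracts by a constant factor every $N$ steps. ∎

## Appendix C: Proof of Lemma 2

Apply the window notation to the core. At most $Q$ other tokens enter the counts, so

$$\mu_i=f(u_i)+O(Q/n),\qquad f(u)=\frac{2u}{1+u^2}.$$

Use Lemma 1 with $g=2$. Here $r^N=e^{\kappa+O(1/N)}$, so $v_i:=r^i/\sqrt n=\Theta(e^{\kappa(i/n-\tau)})$. Note that $\sqrt n\ge e^{0.159T}$. Take $c_0\le1/20$, and put $i_*=(\tau-d)n$.

*Linear phase.* For $j\ge1$ we have $\xi_j=\zeta_j+O(|u_j|^3+Q/n)$. By (3), $|\sum_jF_{ij}\zeta_j|\le C'Tv_i$. Suppose $i\le i_*$ and $|u_j|\le2C'Tv_j$ for all $1\le j<i$. Then

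$$\Big|u_i-\sum_jF_{ij}\zeta_j\Big|\le C\big(T^3v_i^3+v_iQ/\sqrt n\big)\le e^{-d}v_i.\tag{8}$$

By induction, $|u_i|\le2C'Tv_i$ and (8) hold for all $i\le i_*$. Taking $d=d_0$ proves (a).

*The sign.* Realize core update $j$ with an independent uniform variable $U_j$, setting $\sigma_j=+$ exactly when $U_j\le(1+\mu_j)/2$. Let $\varepsilon_j=+$ exactly when $U_j\le1/2$, and let $\varepsilon_j=\sigma_j$ for $j\le0$. Put

$$W=v_{i_*}^{-1}\sum_jF_{i_*j}\varepsilon_j.$$

The differences $\zeta_j-\varepsilon_j$ are martingale differences. For $j\le i_*$, their variances are at most $2\mathbb E|\mu_j|\le CTv_j$. Thus $v_{i_*}^{-1}\sum_jF_{i_*j}(\zeta_j-\varepsilon_j)$ has variance at most $CT/\sqrt n$. By Chebyshev's inequality, it is very likely at most $n^{-1/8}$ in absolute value.

For $i$ in sweep $\tau-d\ge T/20$, Lemma 1 shows that the vector $(F_{ij}/v_i-F_{i_*j}/v_{i_*})_j$ has Euclidean norm at most $e^{-cT}$. Combine this with (3) and (8). If $c_0$ is small, then very likely

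$$|u_i/v_i-W|\le2e^{-d}\quad\text{throughout sweep }\tau-d.$$

Let $\chi=\operatorname{sign}W$ if $|W|\ge3e^{-d}$, and $\chi=0$ otherwise.

We use the following theorem of Erdős [17]. If $n$ coefficients of a sum of independent fair signs have absolute value at least $z$, then the sum lies in a given interval of length less than $2z$ with probability at most $n^{-1/2}$. The coefficients of $\varepsilon_1,\dots,\varepsilon_n$ in $W$ are at least $c/\sqrt n$. Hence $\Pr(\chi=0)\le C(e^{-d}+n^{-1/2})\le Ce^{-d}$.

*Locking.* Suppose $\chi=+$; the other case is symmetric. Then $u_i\ge z_0:=ce^{-(\kappa+1)d}$ throughout sweep $\tau-d$. Put $e_0=CT/\sqrt n$, so that $e_0=o(z_0)$.

If $u_j\ge z$ throughout a window, then (3) and the monotonicity of $f$ give $u_i\ge f(z)-e_0$ at the next update. When $f(z)-e_0\ge z$, this bound persists at all later updates. We may therefore apply the map $z\mapsto f(z)-e_0$ once per sweep.

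The map multiplies $z\in[z_0,1/2]$ by at least $3/2$, so $z$ reaches $1/2$ in $O(d)$ sweeps. Since $1-f(z)\le(1-z)^2$, a further $O(\log\log n)=O(\log T)$ sweeps bring $1-z$ below $n^{-1/3}/2$. The timer is then locked and stays locked.

A locked timer favors its sign by a factor at least $cn^{1/3}$. The other word or document of an external token can oppose this by a factor at most $CQ$. The probability of any wrong external update is thus at most $CTQ^2n^{-1/3}\le e^{-cT}$. ∎

## Appendix D: Proof of Lemma 3

Apply the window notation to the tokens of the pulse word. Their number lies between $2Ta$ and $3Ta\le Q$. Floor tokens make up at most a fraction $T^{-7}/2$ of any window.

*Before the pulse.* Through sweep $\tau-d_0$, the starter and the stoppers are quiet. Their documents have odds $1+O(T^{-3})$, so their tokens satisfy $|\mu_i|\le|u_i|+O(T^{-3})$. Put $u_j=0$ for $j\le0$. By (3),

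$$|u_i|\le\frac1N\sum_{\ell=1}^N|u_{i-\ell}|+C'T^{-3}.$$

Induction gives $|u_i|\le2C'T^{-3}(1+i/N)=O(T^{-2})$. This proves (a) and (b) for these sweeps.

*Floors and stoppers.* The $T$ floors have independent signs, so very likely both signs occur. Their tokens are pinned before sweep $T/5$, which proves (a) for all later sweeps.

Apply Lemma 2(b) to the stoppers with $d=d_0$. Each has either sign with probability at least $1/3$, so very likely both signs occur. After sweep $\tau+d_1+C_0d_0$, each topic therefore holds at least $a$ tokens. This proves (b) with $L_0=d_1+\lceil C_0d_0\rceil+1$.

*The pulse.* Apply Lemma 2(b) to the starter with $d=d_0$. With probability $1/2-o(1)$, its tokens are pinned to $-$ from sweep $\tau+C_0d_0$. The stoppers remain quiet through sweep $\tau+d_1-d_0$.

Let $\pi_i=(1+u_i)/2$. Between these two times, a stopper token becomes positive with probability at most $1.1\pi_i+O(1/N)$. Stopper tokens fill at most half of a window. For windows lying between these times, (3) gives

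$$\pi_i\le0.6\max_{1\le\ell\le N}\pi_{i-\ell}+T^{-7}.$$

After $O(\log T)$ sweeps we have $\pi_i\le3T^{-7}$. Choose $d_1=\lceil C\log T\rceil$ large enough to allow for them. Then (c) holds with $s=\tau+d_1-d_0$. ∎

## Appendix E: Proof of Lemma 4

*The denominator.* While both topics hold at least $M_0/4$ stop-word tokens, formula (1) gives each such token a mean spin of $O((N_0+V)/M_0)$. By (3) and induction, the two stop-word counts very likely differ by $O(T\sqrt{M_0})$ at all times. Then

$$\frac{n_++V\beta}{n_-+V\beta}=1+O\big(T/\sqrt{M_0}\big).$$

Couple the $TN_0$ updates of parts 1–4 with those of the denominator-free chain. Outside the exceptional event, the coupling fails with probability $O(T^2N_0/\sqrt{M_0})\le e^{-T}$.

*The hub tokens.* Stop both the denominator-free chain and the ideal chain when some pulse word has fewer than $a/T^7$ non-hub tokens in some topic. By Lemma 3(a), the ideal chain very likely never stops.

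Before stopping, counting the hub token changes the log-odds of an affected update by $O(T^7/a)$. That update contributes $O(T^{14}/a^2)$ to the Kullback–Leibler divergence. There are at most $3T^2Ha$ affected updates. The divergence between the stopped chains is therefore $O(T^{116}/a)\le e^{-cT}$. Pinsker's inequality completes the proof. ∎

## Appendix F: Proof of Lemma 5

Apply the window notation to the $M$ one-token documents of $I$, so that $N=M-1$. Let $e_s$ be the sum of the spins of the other $2H$ tokens of $I$ after the hub is visited in sweep $s$. With $g=1-\omega$, we have exactly

$$\mu_i=gu_i+ge_{s(i)}/N.$$

Always $|e_s|\le2H$. On $\mathcal E$, pinning gives $e_s=-2Y_s$ for $s\ge T/5$. From then on, the sum of these $2H$ spins is $O(H/T)$ at every moment.

In Lemma 1 we now have $e^{-3\omega}\le r^M\le e^{-\omega}$. By (3), the noise contributes at most $CT\sqrt{TM}\le T^{53}$ to $Nu_i$. Hence

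$$Nu_i=\sum_s\Big(g\sum_{j:\,s(j)=s}F_{ij}\Big)e_s+O(T^{53}).\tag{9}$$

For $s\le s(i)$, the coefficient of $e_s$ is at most $Ce^{-\omega(s(i)-s)}$.

*(a)* Let $s(i)\ge T/3-1$. The sweeps before $T/5$ contribute at most $CT^{-26}H/\omega$ to (9). The later sweeps contribute $O(H/(T\omega))$. Since $H/\omega=\Theta(M)$, we get $|u_i|=O(1/T)$. Thus the odds of $I$ are $1+O(1/T)$ from sweep $T/3$ onward.

*(b)* Between sweep $T/3$ and the active sweeps, part (a) and Lemma 3(b) bound the sum of $\rho_i$ over a hub window by $O(H/T)$. By (4) and (3), applied to the hub updates,

$$\nu_i\le\frac CT\Big(\alpha+1+\max_{1\le\ell<H}\nu_{i-\ell}\Big)+T\sqrt H.$$

After a bounded number of sweeps, $\nu_i\le2T^{51}$. In particular, this holds from sweep $T/2$ until the active sweeps begin.

*(c)* The final value of $n_+^I-n_-^I$ is $Nu_{TM}+\sigma_{TM}+e_T$. Define

$$w_s=g\sum_{j:\,s(j)=s}F_{TM,j}+\mathbf 1_{\{s=T\}}.$$

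Lemma 1 gives $ce^{-3\omega(T-s)}\le w_s\le Ce^{-\omega(T-s)}$. So $w_s\in[c,C]$ in the active sweeps.

In (9), the sweeps up to $T/2$ contribute at most $CHTe^{-\omega T/2}\le T^2$. The later inactive sweeps contribute $O(T^{52})$, by the bound proved in (b). The active sweeps contribute exactly $-2S$. ∎

## Appendix G: Proof of Lemma 6

Let $\Lambda_j(\lambda)$ be the part of $\Lambda(\lambda)$ that comes from slot $j$, and put $\Lambda_{R+1}=0$. It depends only on $q_j,\dots,q_R$. For $i$ in slot $j$, (5) gives

$$h_i(\lambda)\le\Lambda_j(\lambda)+\Lambda_{j+1}(\lambda).\tag{10}$$

*Choice of $q_j$.* We arrange $\Lambda_j(1)=A$ for $j=R,R-1,\dots,1$ in turn. If $q_j=0$, then (10) gives $\Lambda_j(1)\le(L/T)(C+\Lambda_j(1)+A)$, so $\Lambda_j(1)<A$.

Next, keep only the terms of (5) that lie within one sweep $s$ of the slot. Since $\gamma_s\le H$, this gives

$$\Lambda_j(1)\ge\frac{w_s}{T\gamma_s}\Big[\Big(1+\frac{\gamma_s}H\Big)^H-1\Big]\ge\frac cT\cdot\frac{e^{\gamma_s/2}-1}{\gamma_s}.\tag{11}$$

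If $q_j=T^{-5}$, some sweep has $\gamma_s\ge T^2/12$, so $\Lambda_j(1)>A$. By continuity, some $q_j$ gives $\Lambda_j(1)=A$. For this value, (11) implies $\gamma_s\le C\log T$, with $C$ independent of $C_1$.

*A crude bound at $\lambda=2$.* Let $\bar h_s$ be the maximum of $h_i(2)$ in sweep $s$, and set $\bar h_{T+1}=\gamma_{T+1}=0$. The discrete Gronwall inequality applied to (5) gives

$$\bar h_s\le e^{2\gamma_s}\big(C/T+2\gamma_{s+1}\bar h_{s+1}\big).$$

So $\bar h_s\le T^{C'}\max\{1,\bar h_{s+1}\}$ always, with $C'$ independent of $C_1$. If $s$ and $s+1$ are both idle, then $\bar h_s\le\max\{1,T^{-1/2}\bar h_{s+1}\}$.

Choose $C_1$ so large that the idle part of a slot cancels the growth over its pulse period. Backward induction then gives $\bar h_s\le1$ in the first sweep of every slot, and $\bar h_s\le\exp(C\log^2T)$ in every active sweep. In particular, $\Lambda_j(2)\le\exp(C\log^2T)$. By (5), we also have $h_i(2)\le1$ for $i$ preceding $\mathcal J$.

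*Stability in $\lambda$.* Each $\Lambda_j$ is a polynomial with nonnegative coefficients. Hence $v\mapsto\log\Lambda_j(e^v)$ is convex and increasing. Its values at $0$ and $\log2$ differ by $O(\log^2T)$, so its slope on $[-1/2,1/2]$ is $O(\log^2T)$.

For $\eta=c/\log^2T$ with $c$ small, it follows that $|\Lambda_j(e^{\pm\eta})-A|\le\Delta A$. Summing over $j$ proves (a). Inequality (10) and monotonicity in $\lambda$ prove (b). ∎
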